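# Federated Learning With Hybrid Local and Centralized Training: A Short Proof of a Corrected Convergence Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning (FL) with hybrid training, some client-devices train locally, while the server trains on the data of the others. Huang et al. stated a linear convergence bound for this scheme, for $L$-smooth and $\gamma$-strongly convex losses and mini-batch gradient steps. That bound is false as printed, and we give a short proof of its corrected form. The proof places every normalized local objective between the global loss and a rescaled copy of the global loss. It keeps the original assumptions and learning rates, and it requires the weight $\beta$ of the global gradient to be at most $\gamma/L$, as the original argument also does. The resulting bound on the expected loss has a contraction constant $2L/\gamma$ times the original one. It restores a missing factor in the noise term and has no heterogeneity term. One-dimensional examples show that none of the corrections can be omitted.**

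***Index Terms*—Federated learning, hybrid local and centralized training, convergence analysis, majorization.**

## I. Introduction

Federated learning (FL) trains a common model on data held by many client-devices (CDs). A CD with little computing power and no privacy concern may prefer to hand its data to the server. Huang, Dai, Wu, Quek and Shen [1] studied the resulting hybrid scheme, in which the server and the remaining CDs run stochastic gradient descent (SGD) on the subproblems of the distributed approximate Newton (DANE) method [2]. Their main theorem [1, Theorem 1] bounds the loss after $n$ rounds, and it supplies the accuracy constraint of their latency minimization problem.

Anyone simplifying the proof of this theorem meets two issues.

- *An indirect comparison:* The proof relates local progress to global progress through the exact local minimizers, their norms, and the norm of the global gradient. It tracks seven auxiliary terms and treats the server separately from the CDs.
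- *An incorrect statement:* The printed inequality is false, so no proof of it exists. For example, with exact gradients and heterogeneous data, its right-hand side can be negative.

We therefore prove the corrected theorem, and we specify how it relates to the printed one. Our contributions are as follows.

- *Short proof:* One two-sided inequality replaces the indirect comparison. The only other tools are the usual one-step SGD estimate and Jensen's inequality. No local minimizer is introduced, and no external convergence result is invoked.
- *Stronger contraction:* For smooth, strongly convex losses and $0<\beta\le\gamma/L$, the proof covers every selection of training types, every number of local iterations, and every learning rate allowed in [1]. It multiplies the contraction constant by $2L/\gamma$.
- *Necessity of the corrections:* We refute the printed inequality in three independent ways. We also give a condition under which it holds unchanged, and examples on which that condition is necessary.

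Section II discusses earlier work. Section III gives the model and the theorem, Section IV explains the corrections, and Section V concludes. The proof of the theorem is in Appendix A.

## II. Related Studies

We group the relevant work by its role in this paper.

- *Hybrid training:* Elbir et al. [4] proposed an architecture in which the server trains on behalf of clients that lack computing resources. The algorithm, assumptions and constants considered here are those of [1].
- *DANE with exact or inexact local solutions:* Shamir et al. [2] interpreted the DANE subproblem as a linearized global loss plus a local Bregman divergence. For exact local solutions without a proximal term, their general bound already contracts by an amount of order $\beta\gamma/L$, but it requires $\beta<2\gamma^2/L^2$. Reddi et al. [5] and Dinh et al. [6] analyzed inexact variants. The closest predecessor of [1] is Yang et al. [3, Theorem 1]. They treat deterministic local steps with $\beta\le\gamma/L$ and obtain the factor $\beta\gamma^2/(2L^2)$ that reappears in [1].
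- *Surrogate functions:* Our ingredients are classical. Decreasing an upper bound of the objective is the majorization-minimization principle, see Mairal [7]. Testing that upper bound on the segment toward the optimum is a technique of Nesterov [8]. Karimireddy et al. [9] compare rescaled upper and lower quadratic models to analyze inexact Newton steps, and this is the closest antecedent of our two-sided inequality. Local objective values are compared with the global objective after averaging in [10], [11], [12]. The SGD estimate is standard [13].

What we add is the combination of these ideas for the scheme of [1], together with the corrected statement and the counterexamples. We know of no shorter proof of the corrected theorem.

## III. System Model and Convergence Bound

### A. Hybrid Training Process

Each CD $k\in\mathcal K$ holds $D_k>0$ samples, and $D=\sum_{k\in\mathcal K}D_k$. It either trains locally ($x_k=0$) or offloads its data ($x_k=1$). The server has index $0$ and holds $D_0=\sum_{k\in\mathcal K}x_kD_k$ samples.

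The set $\mathcal A$ of *trainers* consists of the CDs with $x_k=0$, together with the server if $D_0>0$. Trainer $k$ has loss $F_k:\mathbb R^d\to\mathbb R$ and weight $p_k=D_k/D$, so the weights sum to one. The global loss is

$$F=\sum_{k\in\mathcal A}p_kF_k. \tag{1}$$

Fix an initial model $\mathbf g^0$, a constant $\beta>0$, a learning rate $\delta$, and a number $m\ge1$ of local iterations. In round $n$, trainer $k$ forms the objective

$$\Omega_k(\mathbf v)=F_k(\mathbf g^n+\mathbf v)-\big(\nabla F_k(\mathbf g^n)-\beta\nabla F(\mathbf g^n)\big)^T\mathbf v. \tag{2}$$

Starting from $\mathbf v_k^0=\mathbf 0$, it computes

$$\mathbf v_k^{j+1}=\mathbf v_k^j-\delta\,\tilde{\mathbf h}_k^j,\qquad j=0,\dots,m-1, \tag{3}$$

where $\tilde{\mathbf h}_k^j$ estimates $\mathbf h_k^j=\nabla\Omega_k(\mathbf v_k^j)$ from a mini-batch of size $\vartheta D_k$. The next global model is

$$\mathbf g^{n+1}=\mathbf g^n+\sum_{k\in\mathcal A}p_k\mathbf v_k^m. \tag{4}$$

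### B. Assumptions

The following assumptions are those of [1, Appendix A].

*Assumption 1:* There are constants $0<\gamma\le L$ with $\gamma\mathbf I\preceq\nabla^2F_k\preceq L\mathbf I$ for all $k\in\mathcal A$.

The same Hessian bounds then hold for $F$ and $\Omega_k$. By Taylor's formula, each $\phi\in\{F,\Omega_k\}$ satisfies

$$\frac\gamma2\|\mathbf u\|^2\le\phi(\mathbf w+\mathbf u)-\phi(\mathbf w)-\nabla\phi(\mathbf w)^T\mathbf u\le\frac L2\|\mathbf u\|^2 \tag{5}$$

for all $\mathbf w$ and $\mathbf u$.

*Assumption 2:* Given $\mathbf g^n$ and $\mathbf v_k^j$, the estimate $\tilde{\mathbf h}_k^j$ has mean $\mathbf h_k^j$. For constants $\rho_1,\sigma_F\ge0$,

$$\mathbb E\|\tilde{\mathbf h}_k^j-\mathbf h_k^j\|^2\le\frac{\rho_1\,\mathbb E\|\mathbf h_k^j\|^2+\sigma_F^2}{\vartheta D_k}. \tag{6}$$

No independence between trainers is assumed. As in [1], the learning rate satisfies

$$0<\delta<\frac{2\vartheta D_{\min}}{L(\vartheta D_{\min}+\rho_1)},\qquad D_{\min}=\min_{k\in\mathcal K}D_k. \tag{7}$$

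Let $\mathbf w^*$ minimize $F$, and write

$$F^*=F(\mathbf w^*),\qquad \Delta_n=\mathbb E F(\mathbf g^n)-F^*,\qquad \Gamma=F^*-\sum_{k\in\mathcal A}p_k\min F_k\ge0.$$

The third assumption of [1] only introduces $\Gamma$ as a measure of heterogeneity.

### C. Convergence Bound

The constants of [1] are

$$\eta_k=1-\delta\gamma\left(1-\frac{L\delta}2-\frac{L\delta}2\frac{\rho_1}{\vartheta D_k}\right),\qquad k\in\mathcal A, \tag{8}$$

$$C_1=\frac{\beta\gamma^2}{2L^2}\sum_{k\in\mathcal A}p_k(1-\eta_k^m),\qquad C_2=\frac{\sigma_F^2}{\vartheta}\sum_{k\in\mathcal A}\frac{1-\eta_k^m}{1-\eta_k}. \tag{9}$$

When no CD offloads, $\eta_0$ is undefined and the server's terms are absent. Since $D_k\ge D_{\min}$ for every trainer, (7) gives

$$0<1-\eta_k\le L\delta\left(1-\frac{L\delta}2\right)\le\frac12.$$

With the suppressed expectation restored, [1, Theorem 1] asserts that

$$\Delta_n\le(1-C_1)^n\Delta_0+(C_2-C_1\Gamma)\frac{1-(1-C_1)^n}{C_1}. \tag{10}$$

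The corrected bound uses two further constants,

$$\hat C_1=\frac{2L}{\gamma}C_1=\frac{\beta\gamma}L\sum_{k\in\mathcal A}p_k(1-\eta_k^m),\qquad\lambda=\frac{L\delta^2}{2\beta D}. \tag{11}$$

*Theorem 1:* Suppose that Assumptions 1 and 2 and condition (7) hold, and that $0<\beta\le\gamma/L$. Then $0<C_1<\hat C_1<1$, and for every $c\in(0,\hat C_1]$ and every $n\ge0$,

$$\Delta_n\le(1-c)^n\Delta_0+\lambda C_2\,\frac{1-(1-c)^n}{c}. \tag{12}$$

In particular, (12) holds with $c=C_1$ and with $c=\hat C_1$.

*Proof:* See Appendix A. ■

The idea of the proof is as follows. Let $f(\mathbf v)$ be the change in the global loss caused by a step $\mathbf v$, and put $\theta=\beta\gamma/L$. After normalization, every local objective lies between $f(\mathbf v)$ and $\theta f(\mathbf v/\theta)$. The lower bound says that any local decrease is also a global decrease. The upper bound says that each trainer has at least the fraction $\theta$ of the global gap available to gain. Up to noise, SGD collects the fraction $1-\eta_k^m$ of that amount, and averaging over trainers gives $\hat C_1$.

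The argument of [1] instead solves the optimality condition of each local problem and bounds the local gap by the norm of the local minimizer. It then converts this norm into $\|\nabla F\|$ by a mean value argument, and converts $\|\nabla F\|$ into the global gap. Here these steps are replaced by evaluating the upper bound at one point. This shortcut also accounts for the gain of $2L/\gamma$.

*Corollary 1:* Under the hypotheses of Theorem 1, the following statements hold.

(i) The printed inequality (10) holds for all $n$ whenever $C_1\Gamma\le(1-\lambda)C_2$.

(ii) If $\lambda\le1$, then for every $\Gamma$, inequality (10) holds with the term $-C_1\Gamma$ deleted or with its sign reversed.

*Proof:* Take $c=C_1$ in (12). In each case, $\lambda C_2$ is at most the coefficient that replaces it. ■

The condition $\lambda\le1$ is mild. Since $\delta<2/L$, it holds whenever $\beta LD\ge2$. For $\beta=\gamma/L$, this reads $\gamma D\ge2$.

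## IV. Necessity of the Corrections

Apart from its better contraction constant, Theorem 1 differs from (10) in three respects. Each corresponds to a slip in [1, Appendix A].

- *The heterogeneity term:* The step leading to [1, (62)] replaces $\min F$ by the smaller number $F^*-\Gamma$ in an upper bound. This is the source of the term $-C_1\Gamma$.
- *The range of $\beta$:* The theorem in [1] states no restriction, and its proof chooses $\beta>L/\gamma$. The inequality used there is $L-\gamma/\beta<0$, which means $\beta<\gamma/L$. Theorem 1 covers this whole range and its endpoint.
- *The noise factor:* The factor $L\delta^2/2$ is lost in [1, (60)], and a factor $1/(\beta D)$ is lost when the local estimates are summed. Their product is $\lambda$.

Each slip affects the statement as well as its proof.

*Proposition 1:* There are one-dimensional instances satisfying Assumptions 1 and 2 and condition (7) with the following properties.

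(i) For $\gamma=L$, $\beta=1$, and any prescribed $\Gamma,\sigma_F\ge0$, there is an instance with $\Delta_0=0$ and $\Delta_1=\lambda C_2$. At $n=1$, (12) is then an equality, and (10) holds if and only if $C_1\Gamma\le(1-\lambda)C_2$. In particular, (10) fails when $\sigma_F=0<\Gamma$.

(ii) For any $0<\gamma\le L$ and $\beta\ge8\gamma/L$, there is an instance with $\Gamma=\sigma_F=0$ and $\Delta_1>\Delta_0$. Hence (10) fails.

(iii) There is a family indexed by $\beta\in(0,\gamma/L]$, with $\Gamma=0$ and with $L,\gamma,\delta,D,C_2$ fixed, in which $\Delta_1>\Delta_0+0.4/\beta$. Hence (10) fails for small $\beta$, and the factor $1/\beta$ in $\lambda$ cannot be removed.

*Proof:* See Appendix B. ■

Part (iii) exploits the fact that zero-mean noise biases local SGD when the curvature varies. Mangold et al. [14] analyze this effect for a related gradient-corrected method.

## V. Conclusion

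The convergence bound of [1] is false as printed. For smooth, strongly convex losses and $\beta\le\gamma/L$, its corrected form follows from one two-sided comparison, one SGD estimate and one averaging step, with a better contraction constant. In that range of $\beta$, a valid accuracy constraint for the latency problem of [1] is obtained by requiring the right-hand side of (12) to be at most the target error. Our results locate the largest generally admissible $\beta$ only between $\gamma/L$ and $8\gamma/L$, and we leave its exact value open.

## Appendix A: Proof of Theorem 1

Fix a round $n$, and put $\mathbf G=\nabla F(\mathbf g^n)$, $\theta=\beta\gamma/L$, and

$$f(\mathbf v)=F(\mathbf g^n+\mathbf v)-F(\mathbf g^n),\qquad U_k(\mathbf v)=\frac{\Omega_k(\mathbf v)-\Omega_k(\mathbf 0)}{\beta}.$$

All expectations below are finite by induction, using (6) and the linear growth of the gradients.

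*Step 1 (Two-sided comparison):* Both $f$ and $U_k$ vanish at $\mathbf 0$ and have gradient $\mathbf G$ there. By (5), together with $L\le\gamma/\beta$ and $L/\beta=\gamma/\theta$,

$$f(\mathbf v)\le\mathbf G^T\mathbf v+\frac L2\|\mathbf v\|^2\le U_k(\mathbf v)\le\mathbf G^T\mathbf v+\frac{\gamma}{2\theta}\|\mathbf v\|^2\le\theta f(\mathbf v/\theta). \tag{13}$$

At the point $\bar{\mathbf v}=\theta(\mathbf w^*-\mathbf g^n)$, this gives $\mathbb E U_k(\bar{\mathbf v})\le-\theta\Delta_n$.

*Step 2 (Local iterations):* Fix $k$, and let $e_j=\mathbb E U_k(\mathbf v_k^j)+\theta\Delta_n$, so that $e_0=\theta\Delta_n$. Write $\mathbf h=\mathbf h_k^j$. Unbiasedness gives $\mathbb E\,\mathbf h^T\tilde{\mathbf h}_k^j=\mathbb E\|\mathbf h\|^2$. The upper bound in (5), followed by (6) and (8), then yields

$$\begin{aligned}
\beta(e_{j+1}-e_j)&\le-\delta\,\mathbb E\|\mathbf h\|^2+\frac{L\delta^2}2\Big(\mathbb E\|\mathbf h\|^2+\mathbb E\|\tilde{\mathbf h}_k^j-\mathbf h\|^2\Big)\\
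&\le-\frac{1-\eta_k}{\gamma}\,\mathbb E\|\mathbf h\|^2+\frac{L\delta^2\sigma_F^2}{2\vartheta D_k}.
\end{aligned} \tag{14}$$

The lower bound in (5), with $\mathbf u=\bar{\mathbf v}-\mathbf v_k^j$, gives

$$\Omega_k(\mathbf v_k^j)-\Omega_k(\bar{\mathbf v})\le-\mathbf h^T\mathbf u-\frac\gamma2\|\mathbf u\|^2\le\frac{\|\mathbf h\|^2}{\gamma}.$$

By Step 1, it follows that $\beta e_j\le\mathbb E\|\mathbf h\|^2/\gamma$. Hence (14) gives $e_{j+1}\le\eta_ke_j+\lambda\sigma_F^2/(\vartheta p_k)$. After $m$ iterations,

$$\mathbb E U_k(\mathbf v_k^m)\le-\theta(1-\eta_k^m)\Delta_n+\frac{\lambda\sigma_F^2}{\vartheta p_k}\cdot\frac{1-\eta_k^m}{1-\eta_k}. \tag{15}$$

*Step 3 (Aggregation):* By (4), the convexity of $f$, the inequality $f\le U_k$, and (15),

$$\Delta_{n+1}-\Delta_n=\mathbb E f\Big(\sum_{k\in\mathcal A}p_k\mathbf v_k^m\Big)\le\sum_{k\in\mathcal A}p_k\,\mathbb E U_k(\mathbf v_k^m)\le-\hat C_1\Delta_n+\lambda C_2.$$

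Since $0<\eta_k<1$ and $\theta\le1$, we have $0<C_1<\hat C_1<1$. Since $\Delta_n\ge0$, every $c\in(0,\hat C_1]$ satisfies $\Delta_{n+1}\le(1-c)\Delta_n+\lambda C_2$. Iterating this inequality proves (12). ■

## Appendix B: Proof of Proposition 1

Take two CDs of equal size, with $x_1=0$ and $x_2=1$. Then $\mathcal A=\{0,1\}$ and $p_0=p_1=1/2$. Set $\rho_1=0$, so that (7) becomes $0<\delta<2/L$. At $n=1$, (10) reads

$$\Delta_1\le(1-C_1)\Delta_0+C_2-C_1\Gamma,\qquad C_1>0.$$

(i) Let $F_0(w)=\frac L2(w-a)^2$ and $F_1(w)=\frac L2(w+a)^2$. Then $w^*=0$ and $\Gamma=La^2/2$, which can take any nonnegative value. Choose $g^0=0$, $m=1$ and $\delta=1/L$. Give both trainers the same gradient error $\xi=\pm s$, with a fair sign and $s^2=2\sigma_F^2/(\vartheta D)$. Then $g^1=-\xi/L$, and

$$\Delta_1=\frac{s^2}{2L}=\frac1{2LD}\cdot\frac{2\sigma_F^2}{\vartheta}=\lambda C_2.$$

(ii) Let $F_k(w)=\mu_kw^2/2$, with $\mu_0=\gamma$ and $\mu_1=L$. Use exact gradients, $\delta=1/L$ and $g^0=1$. Then

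$$v_k^m=-\frac{\beta(L+\gamma)}{2\mu_k}\Big(1-(1-\mu_k/L)^m\Big).$$

As $m\to\infty$,

$$g^1\to1-\frac{\beta(L+\gamma)^2}{4L\gamma}<-1,$$

because $\beta\ge8\gamma/L$. Thus $\Delta_1>\Delta_0$ for all sufficiently large $m$.

(iii) Let $F_0=F_1=F$, where

$$F'(w)=\beta^{-1}-1+2w+\cos w.$$

Then $\Gamma=0$, and Assumption 1 holds with $\gamma=1$ and $L=3$. Choose $g^0=0$, $m=2$ and $\delta=1/2$. Let the gradient errors be $\pm2\pi$ with independent fair signs, so that $\sigma_F^2=2\pi^2\vartheta D$. The constant $C_2$ does not depend on $\beta$.

In the first round, $\Omega_k'(v)=2v+\cos v$, so (3) becomes $v_k^{j+1}=-\frac12\cos v_k^j\pm\pi$. Therefore $v_k^1=-\frac12\pm\pi$ and $\mathbb E v_k^2=\frac12\cos\frac12>0.4$. By convexity,

$$\Delta_1-\Delta_0\ge F'(0)\,\mathbb E g^1>\frac{0.4}{\beta}.\qquad■$$
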